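# Optimal Lower Bounds for Distance Correlation Coefficients of Classical Lancaster Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the distance correlation coefficient $\mathcal R$ of a classical bivariate Lancaster distribution can be, given its Pearson correlation coefficient $\rho$. We prove that $\mathcal R\ge(8\log2-4)^{-1/2}|\rho|=0.8044\ldots|\rho|$ for the Sarmanov–Bratoeva distributions with normal margins, for the Sarmanov–Griffiths distributions with arbitrary gamma margins, and for all nonnegative Lancaster sequences with identical Poisson or identical negative binomial margins. The constant is optimal in the gamma and negative binomial classes. For identical gamma margins of arbitrary shape and $0<\rho<1$, we also determine the exact range of $\mathcal R$. Its lower endpoint is an elementary function of $\rho$.

*Running head*: Lower Bounds for Distance Correlation.

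## 1. Introduction

Distance correlation, due to Székely, Rizzo, and Bakirov [11], is a measure of dependence that vanishes only under independence. For real random variables $X,Y$ with finite means, write $\psi_{X,Y}$, $\psi_X$, $\psi_Y$ for the joint and marginal characteristic functions. The distance covariance and distance correlation are the nonnegative numbers given by
$$
\mathcal V^2(X,Y)=\frac1{\pi^2}\int_{\mathbb R^2}\frac{|\psi_{X,Y}(s,t)-\psi_X(s)\psi_Y(t)|^2}{s^2t^2}\,ds\,dt,\qquad
\mathcal R^2(X,Y)=\frac{\mathcal V^2(X,Y)}{\mathcal V(X,X)\mathcal V(Y,Y)}.
$$

In general, the Pearson correlation $\rho$ says little about $\mathcal R$. Edelmann, Móri, and Székely [3] showed that every pair $(\rho,\mathcal R)\in(-1,1)\times(0,1)$ occurs. For the bivariate normal distribution, by contrast, $\mathcal R\le|\rho|$ and the infimum of $\mathcal R/|\rho|$ is $0.8906\ldots$ [11, Theorem 7].

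Dueck, Edelmann, and Richards [2] expanded $\mathcal V^2(X,Y)$ in a double series for Lancaster distributions. They evaluated its terms for normal, gamma, Poisson, and negative binomial margins, and the resulting distance variances were taken up by Edelmann, Richards, and Vogel [4]. Figure 1 of [2] shows that the distance correlation of the Kibble–Moran gamma distribution is within $0.02$ of its normal counterpart for the shape parameters $0.1$, $1$, and $10$. The central limit theorem accounts for large shapes, but not for small ones. Nor is a uniform bound apparent from the series, whose terms are themselves hypergeometric sums. We know of no earlier sharp lower bound for these nonnormal families.

In this paper, we prove that $\mathcal R\ge C^{-1/2}|\rho|$ for all the bivariate families treated in [2], where
$$
C=8\log2-4=1.5451\ldots,
$$
and that no larger constant serves for all of them. For identical gamma margins, we find the best lower bound at each value of $\rho$.

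The proofs rest on Bessel's inequality for the function $\mathrm E|X-x|$. Keeping its coefficients up to degree three loses nothing in the extremal limit, and it reduces the double series to solutions of Riccati equations. We then compare these with explicit functions, a method familiar from work on ratios of Bessel and hypergeometric functions (Ruiz-Antolín and Segura [7]; Segura [9]).

## 2. The Lancaster distributions

Let $X$ and $Y$ have distributions $\mu$ and $\nu$, with complete orthonormal polynomial systems $\{P_n\}$ and $\{Q_n\}$. We use the sign conventions of [2]. The pair $(X,Y)$ has a *Lancaster distribution*, with *Lancaster sequence* $\{\rho_n\}$, if
$$
\mathrm E\,P_m(X)Q_n(Y)=\rho_n\delta_{m,n}.
$$
We do not require a joint density. Write $(\alpha)_n$ for the rising factorial. We consider four classes, in each of which $\rho=\rho_1$.

**(N)** The margins are standard normal and $\rho_n=\mathrm E\,\xi^n$ for a random variable $\xi\in[-1,1]$ (Sarmanov and Bratoeva [8]).

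**(G)** The margins are gamma with unit scale and shapes $\alpha\ge\beta>0$, and $\rho_n=[(\beta)_n/(\alpha)_n]^{1/2}\,\mathrm E\,\xi^n$ for a random variable $\xi\in[0,1]$ (Griffiths [5]). A constant $\xi=\lambda$ gives Sarmanov's distribution. If also $\alpha=\beta$, we obtain the Kibble–Moran distribution, for which
$$
\psi_{X,Y}(s,t)=[(1-is)(1-it)+\lambda st]^{-\alpha}.\tag{2.1}
$$

**(P)** Both margins are Poisson with the same mean, and all $\rho_n\ge0$.

**(NB)** Both margins have the negative binomial probabilities $(1-c)^\alpha c^n(\alpha)_n/n!$, where $\alpha>0$ and $0<c<1$, and all $\rho_n\ge0$.

The last two classes contain the sequences $\rho_n=\lambda^n$, $0\le\lambda<1$ (Koudou [6]), which are the cases calculated in [2].

## 3. Lower bounds for the distance correlation coefficients

For $0\le\lambda\le1$, put $r=\sqrt{1-\lambda}$ and
$$
V_0(\lambda)=4\lambda\Big(2\log\frac2{1+r}-\frac{1-r}{1+r}\Big)=\sum_{m=1}^\infty\binom{2m}m\frac{4^{1-m}\lambda^{m+1}}{m(m+1)}.\tag{3.1}
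$$
Then $V_0''(\lambda)=4/(r(1+r))$, $V_0(1)=C$, and $V_0'(1)=8\log2$. Our main results are as follows.

**Theorem 3.1.** *Every distribution in the classes* (N), (G), (P), *and* (NB) *satisfies*
$$
\mathcal R(X,Y)\ge C^{-1/2}|\rho|.
$$
*The constant cannot be increased in* (G) *or in* (NB).

**Theorem 3.2.** *Let $0<\rho<1$. As $(X,Y)$ ranges over the distributions in* (G) *with $\alpha=\beta\in(0,\infty)$ and Pearson correlation $\rho$, the set of values of $\mathcal R(X,Y)$ is exactly*
$$
\Big(\sqrt{V_0(\rho)/C},\ \rho\Big].
$$
*The lower endpoint is the limit, as $\alpha\to0$, for the Kibble–Moran distributions.*

For example, at $\rho=\tfrac12$ the lower endpoint is $0.433\ldots$, while the bivariate normal value is $0.454\ldots$.

The theorems are proved in Section 4. We first collect the common ingredients. Let $(X',Y')$ be an independent copy of $(X,Y)$, and set
$$
a_{jk}=a_{jk}(\mu)=-\mathrm E\,|X-X'|P_j(X)P_k(X'),\qquad \Delta=\mathrm E|X-X'|,\qquad\sigma^2=\operatorname{Var}X.
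$$
The squared distance covariance is the expected product of the doubly centered distances [10]. Expanding these in $L^2$ gives
$$
\mathcal V^2(X,Y)=\sum_{j,k\ge1}\rho_j\rho_k\,a_{jk}(\mu)\,a_{jk}(\nu),\tag{3.2}
$$
which is the series of [2, Theorem 4.1]. Parseval's identity gives $\sum_{j,k\ge0}a_{jk}^2=2\sigma^2$, so (3.2) converges absolutely and
$$
\mathcal V^2(X,X)=\sum_{j,k\ge1}a_{jk}^2=2\sigma^2-\Delta^2-2\sum_{n\ge1}a_{0n}^2.\tag{3.3}
$$
Let $\mathcal P_n(s)=\mathrm E\,e^{isX}P_n(X)$. The formula $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos sx)s^{-2}ds$ yields
$$
a_{jk}=\frac1\pi\int_{\mathbb R}\operatorname{Re}\big(\mathcal P_j(s)\overline{\mathcal P_k(s)}\big)\frac{ds}{s^2},\qquad(j,k)\ne(0,0).\tag{3.4}
$$
Hence $(a_{jk})_{j,k\ge1}$ is positive semidefinite. By Schur's product theorem, the terms of (3.2) with $j,k\ge2$ have a nonnegative sum.

Define the scale-invariant quantity
$$
K(\mu)=\mathcal V^2(X,X)/a_{11}^2.
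$$
If $\mu=\nu$ and all $\rho_n\ge0$, then (3.2) shows that
$$
\mathcal R^2(X,Y)\ge\rho^2/K(\mu).\tag{3.5}
$$
For $\rho_n=\lambda^n$, the ratio of the two sides tends to $1$ as $\lambda\to0$.

We treat gamma and negative binomial margins together. In the gamma case, put $\kappa=1$. In the negative binomial case, put $\kappa=4c/(1+c)^2$ and $d=(1-c)/(1+c)$, and rescale $X$ by the factor $2d$. Let $\langle\cdot\rangle$ denote the average over $\theta\in(-\pi/2,\pi/2)$, and define
$$
w=(1-\kappa\cos^2\theta)^\alpha,\qquad F=\langle w\rangle,\qquad\gamma=\frac\alpha{\alpha+1},\qquad x=-\frac{\langle w\cos2\theta\rangle}{\gamma F},
$$
$$
\omega=\kappa\big(1+\alpha(1-x)\big),\qquad Z=\frac{2(F^{-2}-1)}{\alpha\kappa},\qquad b_n=\frac{2a_{0n}^2}{a_{11}^2}.
$$

**Lemma 3.3.** *For these margins and $(j,k)\ne(0,0)$,*
$$
a_{jk}=\Big(\frac{(\alpha)_j(\alpha)_k\kappa^{j+k}}{j!\,k!}\Big)^{1/2}\big\langle w\cos^{j+k-2}\theta\,\cos((j-k)\theta)\big\rangle.\tag{3.6}
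$$
*Moreover, $\Delta=\alpha\kappa F(1+x)$ and*
$$
K(\mu)+\sum_{n\ge4}b_n=K^*:=Z-(1+x)^2-b_2-b_3,\tag{3.7}
$$
*where*
$$
b_2=\gamma x^2,\qquad b_3=\frac{\gamma(4x-\omega)^2}{12(\alpha+2)\kappa}.
$$
*If $\kappa=1$, then $x=\omega=1$. If $\kappa<1$, then $0<x<1$.*

*Proof.* By [2, Sections 5.3 and 5.5], before rescaling we have $\mathcal P_n=((\alpha)_n/n!)^{1/2}\zeta^n\psi_X$, where
$$
\zeta=\frac{-is}{1-is}\quad\text{(gamma)},\qquad\zeta=\frac{\sqrt c\,(1-e^{is})}{1-ce^{is}}\quad\text{(negative binomial)}.
$$
In the first case, substitute $\tan\theta=1/s$ in (3.4). In the second, use $\sum_{n\in\mathbb Z}(s+2\pi n)^{-2}=1/(4\sin^2(s/2))$ and substitute $\tan\theta=d\cot(s/2)$. In both cases $\zeta=\sqrt\kappa\,e^{-i\theta}\cos\theta$ and $|\psi_X|^2=w$, and after rescaling the measure becomes $d\theta/\cos^2\theta$. This proves (3.6), and likewise $\Delta=\langle(1-w)/\cos^2\theta\rangle$. Also $\sigma^2=\alpha\kappa$, $a_{01}=\sqrt{\alpha\kappa}\,F$, and $a_{11}=\alpha\kappa F$.

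Put $m_n=\langle w\cos2n\theta\rangle$ and $I=\langle\sin^2\theta\,(1-\kappa\cos^2\theta)^{\alpha-1}\rangle$. Integration by parts gives $\Delta=2\alpha\kappa I$ and
$$
-m_1=2\alpha\kappa\big\langle\sin^2\theta\cos^2\theta\,(1-\kappa\cos^2\theta)^{\alpha-1}\big\rangle=2\alpha I-\alpha(F-m_1).
$$
Thus $x>0$ and $2I=F(1+x)$. The assertions about $\Delta$ and $x$ follow, since $I\le F$ with equality exactly when $\kappa=1$.

Finally, the derivative of $(1-\kappa\cos^2\theta)^{\alpha+1}\sin2\theta$ has average zero, so $(\alpha+2)m_2=\alpha F+(4/\kappa-2)m_1$. Therefore
$$
\langle w\cos\theta\cos3\theta\rangle=\frac{m_1+m_2}2=\frac{\gamma F(\omega-4x)}{2(\alpha+2)\kappa}.
$$
Now (3.6) gives $b_2$ and $b_3$, and (3.3) gives (3.7). $\square$

We shall use the following comparison principle three times.

**Lemma 3.4.** *Let $\delta$ be continuously differentiable on $(0,1)$ and bounded near $0$. Let $q$ be continuous on $[0,1)$ with $q(0)<0$. If $t(1-t)\delta'(t)\le q(t)\delta(t)$ on $(0,1)$, then $\delta\le0$.*

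*Proof.* The function $\delta(t)\exp\int_t^{1/2}\frac{q(u)}{u(1-u)}\,du$ is nonincreasing and tends to $0$ as $t\to0$. $\square$

**Remark 3.5.** Some restriction on the margins is necessary in Theorem 3.1. Let $X$ be symmetric, with $|X|=M>1$ with probability $M^{-3/2}$ and $|X|=1$ otherwise. For small $\rho>0$, the density $1+\rho uv/\sigma^2$ with respect to $\mu(du)\mu(dv)$ defines a Lancaster distribution with $\mathcal R/\rho=a_{11}/\mathcal V(X,X)$. Here
$$
a_{11}=\sigma^{-2}\,\mathrm E\,|XX'|\min(|X|,|X'|)\le5M^{-1/2}.
$$
The formula $\mathcal V^2(X,X)=8\iint_{u<v}\mathrm P(X\le u)^2\,\mathrm P(X>v)^2\,du\,dv$ of [4] gives $\mathcal V(X,X)\ge1$. Hence $\mathcal R/\rho\to0$ as $M\to\infty$.

## 4. The classical families

### 4.1 The bivariate normal distribution and its generalizations

**Proposition 4.1.** *The inequality of Theorem 3.1 holds in the class* (N).

*Proof.* By [2, Section 5.1], $K=4(1+\pi/3-\sqrt3)<1.27$. For $j,k\ge1$, the coefficient $a_{jk}$ vanishes if $j+k$ is odd, and otherwise
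$$
\frac{a_{jk}^2}{a_{11}^2}=\frac{2^{2-j-k}((j+k-3)!!)^2}{j!\,k!}.
$$
Thus $a_{22}^2=a_{11}^2/16$. Also $a_{1k}^2\le2^{1-k}a_{11}^2/6$ for odd $k\ge3$, so that $\sum_{k\ge2}a_{1k}^2\le a_{11}^2/18$.

In (3.2), the terms with $j,k$ even are nonnegative, and those with odd $j,k\ge3$ have a nonnegative sum. Since $|\rho_k|\le\rho_2$ for $k\ge2$,
$$
\frac{\mathcal V^2(X,Y)}{a_{11}^2}\ge\rho^2-\frac{|\rho|\rho_2}9+\frac{\rho_2^2}{16}\ge\frac{77}{81}\rho^2.
$$
The result follows because $81K/77<C$. $\square$

### 4.2 The bivariate gamma distributions with equal shapes

Here $F=\Gamma(\alpha+\frac12)/(\sqrt\pi\,\Gamma(\alpha+1))$. With $\tau=9/(4(\alpha+2))$, Lemma 3.3 gives $b_2=\gamma$ and $b_3=\gamma\tau/3$. Define
$$
V_\alpha(\lambda)=\sum_{j,k\ge1}\frac{a_{jk}^2}{a_{11}^2}\lambda^{j+k}.
$$
The Kibble–Moran distribution then has $\mathcal R^2=V_\alpha(\lambda)/V_\alpha(1)$, and $V_\alpha(1)=K$. We begin by reducing the double series to single series.

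**Proposition 4.2.** *For $\alpha>0$ and $0\le\lambda<1$,*
$$
\frac{d^2}{d\lambda^2}\Big(V_\alpha(\lambda)+\sum_{n\ge2}b_n\lambda^n\Big)=\frac{2(1+\gamma)}{\sqrt{1-\lambda}}\ {}_2F_1\big(1-\alpha,\tfrac12;\alpha+2;\lambda\big).\tag{4.1}
$$

*Proof.* The function being differentiated differs by an affine function from $a_{11}^{-2}$ times
$$
\sum_{j,k\ge0}a_{jk}^2\lambda^{j+k}=\mathrm E|X-X'||Y-Y'|=\int_{\mathbb R^2}\frac{\mathrm E\big[(1-\cos s(X-X'))(1-\cos t(Y-Y'))\big]}{\pi^2s^2t^2}\,ds\,dt.
$$
The part of the numerator that depends on $\lambda$ is $\frac12(|\psi_{X,Y}(s,t)|^2+|\psi_{X,Y}(s,-t)|^2)$. By (2.1), $\psi_{X,Y}=D^{-\alpha}$ with $D=1-is-it(1-ir^2s)$. Since $|D|^2\ge r^4(1+s^2)(1+t^2)$, we may take the second derivative under the integral sign. Up to a factor depending only on $\alpha$, it equals
$$
\operatorname{Re}\int_{\mathbb R^2}|D|^{-2\alpha}\big((\alpha+1)D^{-2}+\alpha|D|^{-2}\big)\,ds\,dt.
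$$
Write $D=(1-ir^2s)(\zeta-it)$, so that $\operatorname{Re}\zeta=(1+r^2s^2)/(1+r^4s^2)$. Cauchy's beta integral [1, p. 48] states that
$$
\int_{\mathbb R}(\zeta-it)^{-u}(\bar\zeta+it)^{-v}\,dt=\frac{2\pi\,\Gamma(u+v-1)}{\Gamma(u)\Gamma(v)}(2\operatorname{Re}\zeta)^{1-u-v}.
$$
Applying it with $(u,v)=(\alpha+2,\alpha)$ and $(\alpha+1,\alpha+1)$ leaves a constant multiple of
$$
\int_{\mathbb R}\frac{(1+r^4s^2)^{\alpha-1}}{(1+r^2s^2)^{2\alpha+1}}\,ds=\frac1r\int_0^1t^{-1/2}(1-t)^{\alpha+1/2}(1-\lambda t)^{\alpha-1}\,dt,
$$
where $r^2s^2=t/(1-t)$. This is Euler's integral for the hypergeometric function in (4.1). The constant is fixed by the value $2(1+b_2)$ at $\lambda=0$. $\square$

**Lemma 4.3.** *For gamma margins, $K^*/C\ge1-\gamma(\frac9{50}+\frac{2\tau}9)$. If $\alpha\ge1$, then $K^*<1.45$.*

*Proof.* As in Watson [12], Gauss' theorem gives
$$
\frac1{\pi F^2}=\alpha\ {}_2F_1(-\tfrac12,-\tfrac12;\alpha;1)=\alpha+\sum_{n\ge0}\frac{q_n\,n!}{(\alpha+1)_n},\qquad q_n=\frac{(-\frac12)_{n+1}^2}{n!\,(n+1)!}.
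$$
Here $q_0=\frac14$, and letting $\alpha\to0$ shows that $\sum q_n=1/\pi$. Telescoping $1-n!/(\alpha+1)_n$, we obtain
$$
(\alpha+1)(2\pi-Z)=2\pi\sum_{n\ge1}q_n\sum_{j=0}^{n-1}\frac{j!}{(\alpha+2)_j}.
$$
The right side decreases in $\alpha$ and is at least $2-\pi/2$. Its limit at $\alpha=0$ is $2\pi-8\log2$, because $F=1-2\alpha\log2+O(\alpha^2)$.

Since $K^*=Z-4-\gamma-\gamma\tau/3$, it follows that
$$
C-\gamma\Big(1+8\log2-2\pi+\frac\tau3\Big)\le K^*\le2\pi-5+\frac1{\alpha+1}\Big(\frac\pi2-1-\frac{3\alpha}{4(\alpha+2)}\Big).
$$
The first claim follows from $1+8\log2-2\pi<0.27$ and $C>\frac32$. For $\alpha\ge1$, the upper bound is at most $2\pi-5+\frac12(\frac\pi2-\frac54)<1.45$. $\square$

Regarding $r$ as the variable, put
$$
z(r)=\tfrac12(1+\gamma)(1+r)\ {}_2F_1\big(1-\alpha,\tfrac12;\alpha+2;1-r^2\big),
$$
which is positive on $(0,1]$ by Euler's integral. Also put
$$
W(r)=\frac{(1+r)\big(\alpha+(1-\alpha)u(r)\big)}\alpha,\qquad
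u(r)=\begin{cases}\dfrac{r(1+r)}{2+r},&\alpha\ge1,\\[2mm]\dfrac{1+7r}{4(2+r)},&\alpha<1.\end{cases}
$$
Since $0\le u\le\frac23$, we have $W>0$.

**Lemma 4.4.** *For $0<r<1$, $z'(r)\ge z(r)/W(r)$.*

*Proof.* The hypergeometric equation shows that $v=z'/z$ satisfies
$$
r(1-r^2)(v'+v^2)=Bv-A,\qquad A=\frac{2\alpha(2+r)}{1+r},\quad B=2r(1+r)+2\alpha(2-r^2).
$$
Hence $\delta=1/W-v$ satisfies
$$
r(1-r^2)\delta'=\big[B-r(1-r^2)(v+1/W)\big]\delta+E/W^2,
$$
where
$$
\begin{aligned}
E&=AW^2-BW-r(1-r^2)(W'-1)\\
&=\frac{(1-\alpha)(1+r)}\alpha\Big\{2\big(\alpha+(1-\alpha)u\big)\big((2+r)u-r(1+r)\big)-r(1-r)\big((1+r)u\big)'\Big\}.
\end{aligned}
$$
If $\alpha\ge1$, the first term in braces vanishes, so $E\ge0$. If $\alpha<1$, then $(2+r)u-r(1+r)=\frac14(1-r)(1+4r)$ and $\alpha+(1-\alpha)u\ge u$. The expression in braces is then at least
$$
\frac{(1-r)(2-7r+11r^2+14r^3)}{8(2+r)^2}\ge0,
$$
and again $E\ge0$. As $B(1)>0$, Lemma 3.4 with $t=1-r$ gives $\delta\le0$. $\square$

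**Proposition 4.5.** *For $\alpha>0$ and $0<\lambda<1$,*
$$
V_\alpha(\lambda)/V_\alpha(1)>V_0(\lambda)/C.
$$
*In particular, $K\le C$ for every gamma distribution.*

*Proof.* Let $V^*(\lambda)=V_\alpha(\lambda)+\sum_{n\ge4}b_n\lambda^n$ and $\ell=V^*(1)/C=K^*/C$. By (4.1),
$$
g(r):=\frac{V^{*\prime\prime}(\lambda)}{V_0''(\lambda)}=z(r)-\gamma p(r),\qquad p(r)=\tfrac12r(1+r)\big(1+\tau(1-r^2)\big).
$$
We claim that $g'(r)>0$ at every $r\in(0,1)$ with $g(r)=\ell$.

By Lemma 4.4, this is clear if $p'(r)\le0$. Suppose that $p'(r)>0$. Since $z=\ell+\gamma p$ at the point in question, the same lemma reduces the claim to
$$
H:=(\alpha+1)\ell+\alpha p-\alpha Wp'>0.
$$
Put
$$
H_1=\tfrac{91}{50}-\tfrac{2\tau}9+p-(1+r)p'=\tfrac{91}{50}-\tfrac{2\tau}9-\tfrac12(1+r)^2(1+\tau-3\tau r^2).
$$
The inequality $(1+r)^2\le\frac{11}8(1+\frac83r^2)$ and the arithmetic-geometric mean inequality give
$$
H_1\ge\frac{91}{50}-\frac{2\tau}9-\frac{11(8+17\tau)^2}{4608\,\tau}.
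$$
Thus $H_1>0.28$ for $\tau=\frac34$, and $H_1>0$ for $\tau=\frac98$.

*The case $\alpha<1$.* Here $\frac34<\tau<\frac98$, and Lemma 4.3 gives
$$
H\ge\alpha H_1+(1-\alpha)\big[1-(1+r)up'\big].
$$
Both $H_1$ and the bracket are affine in $\tau$, so it remains to check the bracket at $\tau=\frac98$ and $\tau=\frac34$. There it equals $S_1/(64(2+r))$ and $S_2/(32(2+r))$, respectively, where
$$
\begin{aligned}
S_1&=111-106r-364r^2+14r^3+477r^4+252r^5,\\
S_2&=57-38r-152r^2-14r^3+159r^4+84r^5.
\end{aligned}
$$
Divide $S_1$ by $(r-\frac7{12})^2$ and $S_2$ by $(r-\frac23)^2$. Both quotients have positive coefficients. Their constant terms and the remainders give, for $r\ge0$,
$$
\begin{aligned}
S_1&\ge339(r-\tfrac7{12})^2-9|r-\tfrac7{12}|+0.33>0,\\
S_2&\ge140(r-\tfrac23)^2-13|r-\tfrac23|+2.4>0.
\end{aligned}
$$

*The case $\alpha\ge1$.* Put $t=\alpha-1$. Since $(1+r)(2-r^2)/(2+r)\le\frac{11}{10}$, we have $\alpha W\le1+r+\frac{11}{10}t$. Lemma 4.3 now gives
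$$
H\ge H_1+t\big(\tfrac{41}{50}-\tfrac{2\tau}9+p-\tfrac{11}{10}p'\big).
$$
Substitute $\tau=9/(4(t+3))$. The right side becomes $(h_2t^2+h_1t+h_0)/(t+3)$, where
$$
\begin{aligned}
h_2&=0.27-0.6r+0.5r^2\ge0.09,\\
h_1&=0.3925-4.15r+5.8375r^2+3.825r^3-1.125r^4\ge-0.35,\\
h_0&=3H_1\big|_{\tau=3/4}>0.84.
\end{aligned}
$$
The bound on $h_1$ follows by dropping the last two terms and minimizing the quadratic. Since $0.09t^2-0.35t+0.84>0$, the claim is proved.

Now let $h=V^*-\ell V_0$. It is continuous on $[0,1]$, with $h(0)=h'(0)=h(1)=0$ and $h''=(g-\ell)V_0''$. The claim shows that $h''$ has at most one zero in $(0,1)$, and the boundary values force it to have one, say $\lambda_0$. Because $r$ decreases with $\lambda$, the function $h$ is strictly convex on $[0,\lambda_0]$ and strictly concave on $[\lambda_0,1]$. Hence $h>0$ on $(0,1)$.

Finally, $V_0/C$ is a probability generating function with mean $8\log2/C<4$. Jensen's inequality gives $V_0(\lambda)/C\ge\lambda^4$. Therefore
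$$
V_\alpha(\lambda)-V_\alpha(1)\frac{V_0(\lambda)}C=h(\lambda)+\sum_{n\ge4}b_n\Big(\frac{V_0(\lambda)}C-\lambda^n\Big)>0.
$$
Dividing by $\lambda^2$ and letting $\lambda\to0$ gives $K\le C$. $\square$

*Proof of Theorem 3.2.* For $n\ge1$ we have $\rho^n\le\mathrm E\,\xi^n\le\rho$. By (3.2) and Proposition 4.5,
$$
V_0(\rho)/C<V_\alpha(\rho)/V_\alpha(1)\le\mathcal R^2(X,Y)\le\rho^2.
$$
The last two bounds are attained by $\xi\equiv\rho$ and by a Bernoulli variable $\xi$ with mean $\rho$. By continuity, mixtures of these two laws attain all intermediate values.

It remains to let $\alpha\to0$. The right side of (4.1) converges to $V_0''$, locally uniformly in $|\lambda|<1$. For $n\ge2$, we have $\langle\cos^{n-2}\theta\cos n\theta\rangle=0$ and $\langle|1-w|\rangle=1-F=O(\alpha)$, so (3.6) gives $b_n=O(\alpha)$. Thus each coefficient of $V_\alpha$ tends to that of $V_0$.

Since $V_\alpha(1)\le C$, Fatou's lemma gives $V_\alpha(1)\to C$, and dominated convergence gives $V_\alpha(\rho)\to V_0(\rho)$. $\square$

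### 4.3 The bivariate gamma distributions with unequal shapes

When $\alpha\ne\beta$, some terms of (3.2) may be negative. To control them, define, for the gamma distribution with shape $\alpha$,
$$
e_m(\alpha)=\sqrt{m+1}\ a_{1,m+1}/a_{11}.
$$
By (3.6),
$$
e_0=1,\qquad e_1=\frac1{2\sqrt{\alpha+1}},\qquad e_2=\frac{1-\alpha}{\sqrt{8(\alpha+1)(\alpha+2)}}.
$$

**Lemma 4.6.** *For every $\alpha>0$, $\sum_{m\ge3}e_m(\alpha)^2\le\frac1{10}$.*

*Proof.* Let $\phi$ be the gamma density with shape $\alpha+1$, and let $L_m$ be its orthonormal Laguerre polynomials. Plancherel's theorem and the substitution in Lemma 3.3 give $\int\phi^2L_m=\frac12Fe_m$. By Parseval's identity and the triplication formula,
$$
\sum_{m\ge0}e_m^2=\frac4{F^2}\int\phi^3=\frac2{\sqrt3}\,\frac{\Gamma(\alpha+\frac13)\Gamma(\alpha+\frac23)}{\Gamma(\alpha+\frac12)^2}=\frac2{\sqrt3}\prod_{j\ge0}\Big(1-\frac1{36(\alpha+j+\frac12)^2}\Big)^{-1}.
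$$
This function is decreasing and convex, with values $\frac43$ at $\alpha=0$ and $\frac{32}{27}$ at $\alpha=1$. For $\alpha\le1$, the required sum is therefore at most
$$
\frac13-\frac{4\alpha}{27}-\frac1{4(\alpha+1)}\le\frac{13}{27}-\frac2{\sqrt{27}}<\frac1{10}.
$$
For $\alpha\ge1$, it is at most
$$
\frac5{27}-\frac{\alpha^2+5}{8(\alpha+1)(\alpha+2)}\le\frac5{27}-\frac{0.69}8<\frac1{10}.\qquad\square
$$

**Proposition 4.7.** *The inequality of Theorem 3.1 holds in the class* (G).

*Proof.* Assume that $\rho>0$. Discarding the terms of (3.2) with $j,k\ge2$ gives
$$
\frac{\mathcal V^2(X,Y)}{\rho^2a_{11}(\mu)a_{11}(\nu)}\ge1+2\sum_{m\ge1}\frac{\mathrm E\,\xi^{m+1}}{\mathrm E\,\xi}\,t_m,\qquad t_m=\Big(\frac{(\beta+1)_m}{(\alpha+1)_m}\Big)^{1/2}\frac{e_m(\alpha)e_m(\beta)}{m+1}.\tag{4.2}
$$
The weights $\mathrm E\,\xi^{m+1}/\mathrm E\,\xi$ lie in $[0,1]$ and are nonincreasing. We have
$$
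t_1=\frac1{8(\alpha+1)},\qquad t_2=\frac{(1-\alpha)(1-\beta)}{24(\alpha+1)(\alpha+2)}.
$$
Lemma 4.6 and the Cauchy–Schwarz inequality give
$$
\sum_{m\ge3}|t_m|\le\frac1{40}\Big(\frac{(\beta+1)_3}{(\alpha+1)_3}\Big)^{1/2}\le\frac{\beta+2}{40(\alpha+2)}.
$$

If $\beta\le1$, then $\sum_{m\ge2}|t_m|\le(\frac1{24}+\frac3{40})/(\alpha+2)<t_1$. The right side of (4.2) is then at least $1$, and Proposition 4.5 gives $\mathcal R^2\ge\rho^2/\sqrt{K(\mu)K(\nu)}\ge\rho^2/C$.

If $\beta\ge1$, then $t_1,t_2\ge0$, and the right side of (4.2) is at least $0.95$. Lemma 4.3 gives $\mathcal R^2\ge0.95\rho^2/1.45>\rho^2/C$. $\square$

### 4.4 The bivariate negative binomial and Poisson distributions

Fix $\alpha>0$, regard the quantities in Lemma 3.3 as functions of $\kappa\in(0,1)$, and write $\mathcal D=\kappa(1-\kappa)\,d/d\kappa$. Put $\tilde I=\langle\cos^2\theta\,(1-\kappa\cos^2\theta)^{\alpha-1}\rangle$. Then
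$$
\frac{dF}{d\kappa}=-\alpha\tilde I,\qquad\frac{d\Delta}{d\kappa}=\alpha(I+\tilde I),\qquad(1-\kappa)\tilde I=F-I=\tfrac12F(1-x).
$$
Differentiating $\Delta=\alpha\kappa F(1+x)$ and the definition of $Z$, we obtain
$$
y:=\mathcal Dx=\tfrac12(1+x)\omega-x,\qquad\mathcal DZ=2(1-x)+(\omega-1)Z.\tag{4.3}
$$
Also $\mathcal D\omega=(1-\kappa)\omega-\alpha\kappa y$ and $\kappa=(1-\gamma)\omega/(1-\gamma x)$. With $\chi=Z/(1+x)^2$, these relations give
$$
\mathcal Dy=\frac{(x+y)\big[(1-x)(1+\gamma x)-(1-\gamma+2\gamma x)y\big]}{(1+x)(1-\gamma x)}-y,\tag{4.4}
$$
$$
\mathcal D\chi=-\frac{1-x}{1+x}\Big(\chi-\frac2{1+x}\Big).\tag{4.5}
$$
As $\kappa\to0$, we have $x\to0$, $y\to0$, and $\chi\to2$.

**Lemma 4.8.** *Let $\eta=\max(0,2\gamma-1)$. Then $y\le N_1(x)$ and $y\le N_2(x)$, where*
$$
N_1(x)=x(1-x)(1+\eta x),\qquad N_2(x)=\frac{x(1-x)(1+\gamma x)}{(1+x)(1-\gamma x)}.
$$

*Proof.* For either choice of $N$, put $\delta=y-N(x)$. By (4.4), $\mathcal D\delta=\Phi(x,y)$, where $\Phi$ is the right side of (4.4) minus $N'(x)y$. Since $N(0)=0$ and $N'(0)=1$, we have $\partial_y\Phi(0,0)=-1$. Thus
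$$
\mathcal D\delta=q\delta+\Phi(x,N(x)),
$$
with $q$ continuous on $[0,1)$ and $q(0)=-1$. By Lemma 3.4, it suffices to show that $\Phi(x,N)\le0$, or equivalently that
$$
R:=(1+x)(1-\gamma x)N(1+N')-(x+N)\big[(1-x)(1+\gamma x)-(1-\gamma+2\gamma x)N\big]\ge0.
$$
For $N=N_2$, expansion gives $R=4\gamma xN_2^2$. For $N=N_1$ and $\gamma\le\frac12$, it gives $R=3(1-2\gamma)x^2(1-x)^2$. For $N=N_1$ and $\gamma\ge\frac12$, it gives
$$
R=\tfrac12\eta x^3(1-x)\big[(1-\eta)(4-4x+3\eta x)+(1-3\eta+4\eta^2)x^2+\eta(1+\eta)x^3\big].
$$
All three expressions are nonnegative. $\square$

**Proposition 4.9.** *For every negative binomial distribution, $K\le C$.*

*Proof.* Suppose that $G$ is smooth and nonincreasing on $[0,1]$, and that for $N=N_1$ or $N=N_2$,
$$
S:=NG'+\frac{1-x}{1+x}\Big(G-\frac2{1+x}\Big)\ge0.
$$
By (4.5) and Lemma 4.8, $\delta=\chi-G(x)$ satisfies $\mathcal D\delta\le-\frac{1-x}{1+x}\delta$. Lemma 3.4 gives $\chi\le G(x)$, and then (3.7) gives
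$$
K\le(1+x)^2\big(G(x)-1\big)-\gamma x^2-b_3.\tag{4.6}
$$

For $\alpha\le1$ we also need a lower bound on $b_3$. By (4.3), the inequality $y\le N_1(x)=x(1-x)$ implies $4x-\omega\ge6x^2/(1+x)$. The inequality $y\le N_2(x)$ implies
$$
\kappa\le\frac{4x}{(1+x)^2}\cdot\frac{(1-\gamma)(1-\gamma x^2)}{(1-\gamma x)^2}\le\frac{4x}{(1+x)^2}.
$$
Consequently,
$$
b_3\ge\frac{3\gamma x^3}{4(\alpha+2)}\qquad(\alpha\le1).\tag{4.7}
$$

*The case $\alpha\ge\frac23$.* Take $N=N_1$ and
$$
G(x)=1+\frac1{1+x}+\eta\,\frac{1+x}xJ(x),\qquad J(x)=\int_0^x\frac{t^2\,dt}{(1+t)^3}.
$$
Then
$$
G'=-\frac{1-\eta x}{(1+x)^2}-\frac{\eta J}{x^2}\le0,\qquad S=\eta^2(1-x)\Big(\frac{x^3}{(1+x)^2}-J\Big)\ge0.
$$
The function $(1+x)^3J/x^3=\int_0^1t^2\big(\frac{1+x}{1+tx}\big)^3dt$ is increasing, and equals $8\log2-5$ at $x=1$.

If $\alpha\ge1$, then $\gamma=(1+\eta)/2$, and (4.6) gives
$$
K\le1+x-\tfrac12x^2+\eta x^2\big(8\log2-\tfrac{11}2\big)\le\tfrac32+8\log2-\tfrac{11}2=C.
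$$
If $\frac23\le\alpha\le1$, then $\eta=0$ and $\gamma\ge\frac25$. Using (4.7) and $x^3\ge3x-2$, we obtain
$$
K\le1+x-0.4x^2-0.1x^3\le1.2+0.7x-0.4x^2<1.51<C.
$$

*The case $\alpha<\frac23$.* Take $N=N_2$ and
$$
G(x)=\frac{2\log(1+x)+2\gamma M(x)}x,\qquad M(x)=2(2+x)\log(1+x)-4x.
$$
Here $M(0)=M'(0)=0$, and $M''=2x/(1+x)^2$ is nonnegative and increasing on $[0,1]$. Hence $xM'\ge2M\ge0$, and
$$
x^2G'=-(1-2\gamma x)M'-2\gamma M\le0,\qquad S=\frac{2\gamma^2(1-x)(xM'-2M)}{(1+x)(1-\gamma x)}\ge0.
$$
By (4.6) and (4.7),
$$
K\le(1+x)^2\Big(\frac{2\log(1+x)}x-1\Big)+\gamma x^2\Big[\frac{2(1+x)^2M(x)}{x^3}-1-\frac{9x}{32}\Big].\tag{4.8}
$$
The first term equals $V_0(t)/t^2$ at $t=4x/(1+x)^2$, so by (3.1) it is at most $C$.

For the second term, note that
$$
\frac{(2+x)^2M(x)}{x^3}=4\sum_{j\ge0}\frac1{2j+3}\Big(\frac x{2+x}\Big)^{2j}
$$
is increasing. Also $27(1+x)^2\le4(2+x)^3$ and $8M(1)=48\log2-32<1.272$. Therefore
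$$
\frac{2(1+x)^2M(x)}{x^3}\le18M(1)\frac{(1+x)^2}{(2+x)^2}\le1.272\,\frac{2+x}3\le1+\frac{9x}{32}
$$
on $(0,1]$. The bracket in (4.8) is nonpositive, which proves the proposition. $\square$

*Proof of Theorem 3.1.* Propositions 4.1 and 4.7 cover (N) and (G). Proposition 4.9 and (3.5) cover (NB).

Both $\sigma^2a_{11}$ and $\mathcal V^2(X,X)$ are expectations of continuous functions, of polynomial growth, of independent copies of $X-\mathrm EX$. Hence $K$ is continuous under convergence in distribution, with all moments, to a nondegenerate limit. The Poisson distribution with mean $a$ is such a limit of negative binomial distributions, with $c=a/(\alpha+a)$ and $\alpha\to\infty$. Thus $K\le C$ for Poisson margins, and (3.5) covers (P).

For optimality, take identical margins and $\rho_n=\lambda^n$, so that $\mathcal R/\rho\to K^{-1/2}$ as $\lambda\to0$. For gamma margins, the proof of Theorem 3.2 showed that $K\to C$ as $\alpha\to0$. If $X$ is negative binomial and $c\to1$, then $(1-c)X$ converges, with all moments, to the gamma distribution with shape $\alpha$. So the supremum of $K$ equals $C$ in that family as well. $\square$

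## 5. Summary and conclusions

We have found the optimal common lower bound for $\mathcal R/|\rho|$ over the bivariate families whose distance correlations were calculated in [2]. Passing from the bivariate normal distribution to all of these families lowers the constant from $0.8906\ldots$ to $0.8044\ldots$, and Remark 3.5 shows that no positive constant holds for general Lancaster distributions. For identical gamma margins, Theorem 3.2 gives the exact range of $\mathcal R$ at each $\rho\in(0,1)$.

We do not claim that the constant is optimal within (N) or (P) alone, and we have not treated unequal Poisson or negative binomial margins. We also do not know whether the stronger bound $\mathcal R^2\ge V_0(\rho)/C$ extends to the discrete classes or to unequal gamma shapes.
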